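# "The Wood for the Trees": Listing Cliques and Small Subgraphs of Sparse Graphs in the Congested Clique

Claude

*Autonomous unpublished manuscript*

> *Ye cannot see the wood for trees.*
> (John Heywood, 1546)

## Abstract

Let $G$ be an $n$-vertex graph of arboricity at most $A$, and let $H$ be a fixed graph. How many rounds do $n$ fully connected processes with $O(\log n)$-bit messages need to list all copies of $H$ in $G$? For triangles, Dolev, Lenzen and Peled obtained $O(A^2/n+\log n)$ rounds, which was later improved. We determine how far such improvements can go.

For every fixed $d\ge3$ and all $A$, listing $d$-cliques takes $\tilde\Theta(1+\min\{A^2/n,\;A/n^{2/d}\})$ rounds. For $d\ge6$ and a polynomial range of $A$, the randomized complexity is $\Theta(A^2/(n\log n))$. Moreover, a fixed $H$ without isolated vertices can be listed in $\tilde O(1+A^2/n)$ randomized rounds for all $A$ if and only if it is a clique or has fractional vertex cover number at most 2.

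For maximum degree $\Delta$ and patterns of diameter $D\ge2$, we show that the exponent in their bound $O(\lceil\Delta^{D+1}/n\rceil)$ is the best one valid for listing all such patterns. We also show that 4-cliques can be polynomially easier to list under a degree bound than under the same arboricity bound. The lower bounds are unconditional and hold for randomized algorithms. They concern listing, not detection.

## 1 Introduction

In the congested clique, any two nodes can communicate directly, and the only limit is the amount of data a node can handle per round. Dolev, Lenzen and Peled [10] initiated the study of subgraph finding in this model. They found all copies of a $d$-vertex graph in $O(n^{1-2/d}/\log n)$ rounds. For sparse inputs they gave two further bounds: $O(\lceil\Delta^{D+1}/n\rceil)$ for patterns of diameter $D$ in graphs of maximum degree $\Delta$, and $O(A^2/n+\log n)$ for triangles in graphs of arboricity $A$. The second extends directly to cliques of any size.

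Super-constant lower bounds for merely detecting a subgraph would imply new circuit lower bounds [11]. For listing, more is known. The general bound is optimal for triangles [16, 19] and, up to logarithmic factors, for all cliques [12]. Graphs with $m$ edges admit listing in $O(1+m/n^{1+2/d})$ rounds. This was shown, initially with logarithmic overhead, for triangles [19, 7], for cliques [6], and for all patterns [5]; see the survey [4]. Since $m\le An$, it gives $O(1+A/n^{2/d})$ rounds, which supersedes $A^2/n$ for triangles.

For cliques, the bound in terms of $m$ is tight up to logarithmic factors [6]. However, the instances that show this are dense graphs on about $\sqrt m$ vertices, whose arboricity is far above $m/n$. Filling the network with disjoint dense graphs on $A$ vertices yields only about $A^{2-2/d}/n$ rounds. For 4-cliques this says nothing until $A$ exceeds $n^{2/3}$, whereas both algorithms start to slow down at $A=\sqrt n$. To our knowledge, no matching bound in terms of arboricity was known for $d\ge4$.

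**Detailed Contributions.** In Section 3 we close this gap. For every fixed $d\ge3$ and all $A$, the better of the two bounds $A^2/n$ and $A/n^{2/d}$ is optimal for listing $d$-cliques, up to logarithmic factors. In particular, the quadratic bound of [10] is essentially optimal for every $d\ge5$ throughout $\sqrt n\le A\le n^{1-2/d}$. For $d\ge6$, fixed $\eta>0$, and $\sqrt n\log n\le A\le n^{1-1/\lfloor d/2\rfloor-\eta}$, our randomized upper and lower bounds agree up to a constant factor.

In Section 4 we determine which patterns without isolated vertices can be listed within the quadratic bound. They are the cliques and the patterns of fractional vertex cover number at most 2. Every other such pattern, including $K_5$ with one edge removed, requires $\Omega(n^{1/16}/\log n)$ rounds already at $A=\sqrt n$.

Section 5 treats bounded degree. For every $D\ge2$ and $\varepsilon>0$, we give a pattern of diameter $D$ whose listing takes $\Omega(\min\{\Delta^{D+1}/n,\Delta\}/(\Delta^{\varepsilon}\log n))$ rounds. We then list 4-cliques in polylogarithmic randomized time for $\Delta\le n^{19/36}$. Thus the high-degree vertices in our arboricity construction for 4-cliques cannot be avoided.

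## 2 Model and Problem

The nodes are $V=\{1,\dots,n\}$. In each round, every node may send $O(\log n)$ bits to every other node. Node $i$ initially knows its neighborhood $\mathcal N_i$ in $G$, together with the bound $A\le n$ or $\Delta\le n$. Local computation is free, and we count every algorithm as using at least one round.

An algorithm *lists* $H$ if each node outputs a set of copies of $H$, not necessarily induced, and the union of these sets is exactly the set of copies in $G$. Our lower bounds allow shared randomness and error probability $1/3$. Our algorithms succeed with high probability (w.h.p.). Constants may depend on $H$, the number $n$ is sufficiently large, and a tilde hides factors polylogarithmic in $n$.

We use the following standard facts.

* **Routing [17].** If each node sends and receives at most $\ell n$ messages, they can be delivered in $O(\lceil\ell\rceil)$ rounds.
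* **Ordering [10, Section 4.2].** In $O(\log n)$ rounds, all nodes can learn an order of $V$ in which each node has at most $4A$ later neighbors. Conversely, a graph with an order in which each node has at most $A$ later neighbors has arboricity at most $A$.
* **Chernoff's bound.** Besides its usual form, we need the following one. If $Y$ is a sum of independent variables in $[0,\omega]$, then for $\zeta\ge3$ and $\theta\ge0$,
$$\Pr[Y\ge\zeta\,\mathbb EY+\omega\theta]\le\zeta^{-\theta}.\tag{1}$$
This follows from $\mathbb E\zeta^{Y/\omega}\le e^{(\zeta-1)\mathbb EY/\omega}$ and Markov's inequality.

**Definition 2.1.** A graph $\Gamma$ on at most $n$ nodes is *$L$-hard for $H$* if it has a nonempty family $\mathcal C$ of copies of $H$ such that every set of at most $L$ edges contains fewer than $|\mathcal C|/(2n)$ members of $\mathcal C$.

The next lemma is a counting version of the information argument of [16, 19, 12]. It holds even if all nodes know $\Gamma$.

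**Lemma 2.2.** *If $\Gamma$ is $L$-hard for $H$, then listing $H$ in the subgraphs of $\Gamma$ takes $\Omega(L/(n\log n))$ rounds.*

*Proof.* Form $G$ by keeping each edge of $\Gamma$ independently with probability $\pi=1-1/(20|E(H)|)$. By Markov's inequality, at least half of $\mathcal C$ survives with probability at least $9/10$. Fix the random bits of an $R$-round algorithm so that it succeeds on $G$ with probability at least $2/3$. Then, with probability more than $1/2$, some node correctly outputs at least $|\mathcal C|/(2n)$ members of $\mathcal C$. Its output involves more than $L$ edges, all present in $G$.

A node's output is determined by its input and the messages it receives. Hence there are $2^{O(Rn\log n)}$ possible outputs over all nodes. A fixed set of more than $L$ edges is present with probability at most $\pi^L$. Therefore $2^{O(Rn\log n)}\pi^L\ge1/2$. ∎

## 3 Cliques in Graphs of Bounded Arboricity

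### 3.1 CliqueArbor: saving a logarithm

Direct each edge towards its later endpoint, and write $\mathcal N_v^+$ for the out-neighborhood of $v$. As in sequential clique listing [8], it suffices for each $v$ to learn the graph induced by $\mathcal N_v^+$. Fetching the out-neighbors' lists takes $O(\lceil A^2/n\rceil)$ rounds with the round-robin routine of [10]. We save a logarithm by having helper nodes turn these lists into bit arrays.

**Algorithm 1: CliqueArbor.**

1. Compute the order. Each node picks one of $g=\lfloor n^{1/3}\rfloor$ colors at random and announces it. Let $V_1,\dots,V_g$ be the color classes.
2. Assign each triple $(i,j,l)$ of colors to a distinct helper. It collects the arcs from $V_i$ to $V_j\cup V_l$ and from $V_j$ to $V_l$.
3. The helper sends each $v\in V_i$ the 0–1 matrix of arcs from $\mathcal N_v^+\cap V_j$ to $\mathcal N_v^+\cap V_l$.
4. Each node outputs the cliques in which it comes first.

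**Lemma 3.1.** *CliqueArbor lists all cliques in $O(A^2/(n\log n)+\log n)$ rounds w.h.p.*

*Proof.* Node $v$ knows which nodes index each of its matrices, so it learns the graph on $\mathcal N_v^+$. This proves correctness.

We may assume $A\ge\sqrt n$. W.h.p. each color has $O(n/g)$ nodes in total and $O(A/g)$ nodes in each out-neighborhood. In Step 2, each node then sends and receives $O(An^{1/3})=O(A^2/\log n)$ messages. Each matrix in Step 3 fits in $O(A^2/(g^2\log n))$ messages, and each node sends and receives $O(g^2)$ matrices. The routing bound completes the proof. ∎

### 3.2 Overview of the lower bound

Our hard graph consists of a *core* of degree $O(A)$ and of $O(A)$ *hubs*, each joined to the entire core. The hubs have very large degree, but add only $O(A)$ to the arboricity. Each core node now carries $\Theta(A)$ hub edges, so $L$ edges cover only about $L/A$ core nodes per hub. We choose a core in which every set of that size contains few cliques.

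For the rest of this section assume $A\ge\sqrt n$, since the lower bounds are trivial otherwise. Put
$$r=\lfloor d/2\rfloor,\qquad N=\lfloor n/d\rfloor,\qquad a=\lfloor A/(3d)\rfloor\le N.$$

**Lemma 3.2.** *Let $h\le d-r$. Consider a core with at most $hN$ nodes and maximum degree at most $2ra$, and a family $\mathcal K$ of $h$-cliques in it. Suppose that for every node set $S$ and every set $F$ of at most $L$ edges, at most $\lambda|S|+\mu|S|^r$ members of $\mathcal K$ have all their nodes in $S$ and all their edges in $F$. If*
$$\lambda L/a+\mu(L/a)^r<|\mathcal K|/(2n),\tag{2}$$
*then some graph with at most $(h+r)N$ nodes and arboricity at most $3ra<A$ is $L$-hard for $K_{h+r}$.*

*Proof.* Add sets $X_1,\dots,X_r$ of $a$ hubs each. Join every hub to the core and to all hubs in the other sets. Ordering the core first shows that the arboricity is at most $3ra$. Let $\mathcal C=\mathcal K\times X_1\times\dots\times X_r$.

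Let $|F|\le L$, and let $S_x$ be the set of core nodes joined to hub $x$ in $F$. Then $\sum_{x\in X_j}|S_x|\le L$ for each $j$. If a member of $\mathcal C$ with hubs $x_1,\dots,x_r$ lies in $F$, its core nodes lie in $\bigcap_jS_{x_j}$. Hence the number of members in $F$ is at most
$$\sum_{x_1,\dots,x_r}\Big(\lambda|S_{x_1}|+\mu\prod_j|S_{x_j}|\Big)\le\lambda La^{r-1}+\mu L^r.$$
By (2), this is less than $|\mathcal C|/(2n)$. ∎

### 3.3 A core of planted cliques

**Lemma 3.3.** *For $d\ge4$ and $\zeta\ge3$, some graph of arboricity at most $A$ is $L$-hard for $K_d$, where*
$$L=\Omega\Big(a\cdot\min\Big\{\frac{a\ln\zeta}{\ln n},\ \Big(\frac{N^{r-1}}{\zeta}\Big)^{1/r}\Big\}\Big).$$

*Proof.* Take disjoint sets $U_1,\dots,U_r$ of size $N$. Put each tuple of $U_1\times\dots\times U_r$ into $\mathcal K$ independently with probability $a/N^{r-1}$, and make every chosen tuple a clique. W.h.p. each node is in between $a/2$ and $2a$ chosen tuples. Thus the degree is at most $2ra$, and $|\mathcal K|/n=\Omega(a)$.

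A set of $s$ nodes contains at most $as^r/N^{r-1}$ chosen tuples in expectation. Let
$$\lambda=2\ln n/\ln\zeta,\qquad\mu=\zeta a/N^{r-1}.$$
By (1), the set contains more than $\lambda s+\mu s^r$ chosen tuples with probability at most $n^{-2s}$. There are at most $n^s$ such sets, so w.h.p. the bound holds for all sets of all sizes.

Let $L$ be $\varepsilon$ times the expression in the statement. The left side of (2) is at most $(2\varepsilon+\varepsilon^r)a$, so (2) holds for a small constant $\varepsilon$. Lemma 3.2 gives a hard graph for $K_{2r}$. If $d=2r+1$, add one node adjacent to all others and include it in every member of $\mathcal C$. ∎

### 3.4 A core for odd cliques

Now let $d=2r+1$ with $r\ge1$. The preceding construction only gives the bound for $d-1$. To obtain the right exponent we use $h=r+1$ core nodes, and we must charge for core edges as well as hub edges. Put
$$k=\min\{N,\lfloor a^{d/(d-2)}\rfloor\},\qquad p=a/k,\qquad q=k^{-1/d},\qquad Z=k^hp^{\binom h2}.$$
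Then $k^{1-2/d}\le a\le k$, that is, $q^2\le p\le1$.

The core consists of $\lfloor N/k\rfloor$ disjoint blocks, each with $h$ classes of $k$ nodes. Two nodes in different classes of the same block are adjacent independently with probability $p$. Let $U_i$ be the union of the $i$-th classes, and let $\mathcal K$ be the set of all $h$-cliques.

Since $kp^r\ge k^{1/d}=n^{\Omega(1)}$, the following holds w.h.p.

> **(P)** For $1\le\ell\le r$, any $\ell$ nodes from distinct classes of a block have between $kp^\ell/2$ and $2kp^\ell$ common neighbors in each other class of that block.

Under (P), the degree is at most $2ra$ and each block has at least $2^{-r}Z$ cliques. Hence $|\mathcal K|/n=\Omega(Z/k)$.

We bound clique counts by exposing one pair of classes at a time, in the spirit of counting lemmas for sparse random structures [9].

**Claim 3.4.** *W.h.p., the following hold for all $s\ge1$ and all sets $S_i\subseteq U_i$ of size at most $s$.*

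*(i) The number of cliques in $S_1\times\dots\times S_h$ is*
$$O\Big(Z\Big(\prod_i\frac{|S_i|}{k}+\frac{s\ln n}{ka}\Big)\Big).$$

*(ii) If $h\ge3$ and $M$ is a matching of at most $s$ edges between $U_1$ and $U_2$, the number of cliques in $M\times S_3\times\dots\times S_h$ is*
$$O\Big(\frac Z{ka}\Big(|M|\Big(\frac sk\Big)^{h-2}+\frac{s\ln n}{kp^2}\Big)\Big).$$

*Proof.* In (ii), we let $M$ be any set of at most $s$ disjoint pairs, whether or not they are edges. Let $\mathcal T$ be the set of tuples of the product that lie within one block. For each $s$, there are at most $n^{hs}$ sets $\mathcal T$ of either kind, and they do not depend on the random edges.

Call a pair $\{i,j\}\subseteq\{1,\dots,h\}$ a *type*. For a set $J$ of types, define
$$f_J=p^{-|J|}\,\big|\{u\in\mathcal T: u_iu_j\text{ is an edge for all }\{i,j\}\in J\}\big|.$$
Let $e\notin J$, and condition on all edges whose types are in $J$. Then $f_{J\cup\{e\}}$ is a weighted sum of the independent edge indicators of type $e$, and its expectation is $f_J$. The conditioning determines the weights. If they are at most $\omega$, then (1) gives
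$$f_{J\cup\{e\}}\le3f_J+\omega(h+1)s\ln n\tag{3}$$
except with probability $n^{-(h+1)s}$. By a union bound, w.h.p. (3) holds in every step below in which the stated bound on the weights holds.

We derive these weight bounds from (P), by extending a partial tuple one node at a time. A new node that must be adjacent to $\ell$ earlier ones has at most $2kp^\ell$ choices. After normalization by $p^{-\ell}$, it contributes a factor of at most $2k$.

For (i), add all types in any order. A potential edge fixes two nodes, so we may take $\omega=p^{-1}(2k)^{h-2}$. Iterate (3) from $f_\emptyset\le\prod_i|S_i|$ and multiply by $p^{\binom h2}=Z/k^h$. Since $k^2p=ka$, this gives (i).

For (ii), first add the types inside $\{3,\dots,h\}$, if there are any. A block contains at most $k$ pairs of $M$, so these steps have weights at most $p^{-1}k(2k)^{h-4}$. Then add the types $\{1,j\}$ and $\{2,j\}$ for $j\ge3$. As $M$ is a matching, a potential edge of such a type fixes $u_1$, $u_2$ and $u_j$. We never add the type $\{1,2\}$, so at most two of the added types lie among these three nodes. Thus $\omega=p^{-2}(2k)^{h-3}$ is valid in all steps.

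Iterate (3) from $f_\emptyset\le|M|s^{h-2}$ and multiply by $p^{\binom h2-1}=Z/(ka\cdot k^{h-2})$. This gives (ii). ∎

Fix a core satisfying (P) and Claim 3.4. The next proof separates high and low degrees, as is usual in bounding join sizes [18].

**Lemma 3.5.** *Let $S$ be a set of $\sigma k$ nodes and $F$ a set of at most $q^2ka$ edges. The number of $h$-cliques with nodes in $S$ and edges in $F$ is $O(Z\ln n\,(q\sigma^r+\sigma/a))$.*

*Proof.* Put $S_i=S\cap U_i$ and $s=\sigma k$. If $\sigma\le q$, Claim 3.4(i) gives the bound, so assume $\sigma>q$. If $r=1$, the cliques are edges and $Z=ka$, so their number is at most $q^2Z\le q\sigma Z$.

Let $r\ge2$, and let $F'$ consist of the edges of $F$ between $S_1$ and $S_2$. Call a node *heavy* if its degree in $F'$ exceeds $qa$. Each of $S_1$ and $S_2$ has at most $qk$ heavy nodes. By Claim 3.4(i), the number of cliques in $S$ containing one is $O(Z(q\sigma^r+\sigma\ln n/a))$.

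By König's edge-coloring theorem, the edges of $F'$ without a heavy endpoint split into at most $qa$ matchings. Each has at most $s$ edges, and together they have at most $q^2ka$. Summing Claim 3.4(ii) over them bounds the remaining cliques by
$$O\Big(Z\Big(q^2\sigma^{r-1}+\frac{q\sigma\ln n}{kp^2}\Big)\Big).$$
Finally, $q<\sigma$ and $1/(kp^2)\le q^{2r-3}\le q^{r-1}\le\sigma^{r-1}$. ∎

**Corollary 3.6.** *For odd $d\ge3$, some graph of arboricity at most $A$ is $L$-hard for $K_d$ with $L=\Omega(\min\{A^2,An^{1-2/d}\}/\log n)$.*

*Proof.* Let $L=\varepsilon q^2ka/\ln n$. Lemma 3.5 supplies the hypothesis of Lemma 3.2 with $\lambda=O(Z\ln n/(ka))$ and $\mu=O(Zq\ln n/k^r)$. The left side of (2) is
$$O\big(\varepsilon Z(q^2/a+q^{2r+1})\big)=O(\varepsilon Z/k).$$
Hence (2) holds for a small constant $\varepsilon$. Moreover, $q^2ka=ak^{1-2/d}=\Omega(\min\{A^2,An^{1-2/d}\})$. ∎

### 3.5 The round complexity

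**Theorem 3.7.** *Fix $d\ge3$. For every $1\le A\le n$, the randomized round complexity of listing $K_d$ in graphs of arboricity at most $A$ is*
$$\Omega\Big(\frac{\min\{A^2/n,\ A/n^{2/d}\}}{\log^2n}\Big)\qquad\text{and}\qquad O\Big(\min\Big\{\frac{A^2}{n\log n},\ \frac A{n^{2/d}}\Big\}+\log n\Big).$$
*If $d\ge6$, $\eta>0$ is fixed, and $\sqrt n\log n\le A\le n^{1-1/\lfloor d/2\rfloor-\eta}$, the complexity is $\Theta(A^2/(n\log n))$.*

*Proof.* By [5, Theorem 2], any fixed $d$-vertex graph can be listed in $O(1+m/n^{1+2/d})$ rounds in a graph with $m$ edges. Together with $m\le An$ and Lemma 3.1, this gives the upper bound.

The general lower bound follows from Lemma 2.2, using Lemma 3.3 with $\zeta=3$ for even $d$ and Corollary 3.6 for odd $d$. In the last range, Lemma 3.3 with $\zeta=n^\eta$ gives $L=\Omega(A^2)$, and the additive $\log n$ in the upper bound is absorbed. ∎

**Corollary 3.8.** *For every fixed $d\ge4$, $K_d$ can be listed in polylogarithmic time if and only if $A=\tilde O(\sqrt n)$. For triangles the condition is $A=\tilde O(n^{2/3})$.*

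## 4 Beyond Cliques

A *fractional vertex cover* of $H$ assigns weights $c_t\ge0$ to its vertices so that $c_t+c_{t'}\ge1$ for every edge $tt'$. Let $\tau^*(H)$ be the least total weight of such a cover.

### 4.1 Easy patterns

We use the *Shares* scheme [1, 3], an uneven version of the partition in [10]. For each vertex $t$ of $H$, independently color $V$ at random with $g_t$ colors. There is one task for each of the $\prod_tg_t$ color vectors. For every edge $tt'$ of $H$, a task collects the adjacent pairs $(i,j)$ for which the $t$-color of $i$ and the $t'$-color of $j$ agree with its vector. Every copy of $H$ is seen by some task.

Expose the two colorings in turn and apply (1) each time with $\omega=n$. This shows that, in a graph with $m$ edges, w.h.p. each task collects
$$O\big(m/(g_tg_{t'})+n\log n\big)\tag{4}$$
pairs for the edge $tt'$.

**Lemma 4.1.** *If $\tau^*(H)\le2$, then $H$ can be listed in $O(A/\sqrt n+\log n)$ rounds w.h.p.*

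*Proof.* Take $g_t=\lfloor n^{c_t/2}\rfloor$ for an optimal cover. There are at most $n$ tasks, and $g_tg_{t'}\ge\sqrt n/4$ on every edge. By (4), each task receives $O(A\sqrt n+n\log n)$ messages. Each edge of $G$ goes to $O(\sqrt n)$ tasks. If its earlier endpoint sends it, each node sends $O(A\sqrt n)$ messages. ∎

### 4.2 Hard patterns

**Claim 4.2.** *Suppose $H$ is not complete, has no isolated vertices, and has $\tau^*(H)>2$. Then $H$ contains one of the following, with $u$ and $v$ nonadjacent in $H$:*

1. *three disjoint edges $ux$, $vy$, $wz$;*
2. *a triangle $uwx$ and a disjoint edge $vy$;*
3. *a 5-cycle $u,x,v,y,w$.*

*Proof.* Suppose first that $H$ has a maximal clique $Q$ of size at least 4. Choose $v\notin Q$, a non-neighbor $u\in Q$ of $v$, and a neighbor $y$ of $v$. Any two vertices $w,x\in Q\setminus\{u,y\}$ give case 2.

Otherwise $H$ is $K_4$-free. By duality, it has a fractional matching of weight more than 2. Some optimal fractional matching is supported on vertex-disjoint edges and odd cycles, with weights 1 and $1/2$ respectively [2]. These cover at least five vertices. So $H$ contains three disjoint edges, or a triangle and a disjoint edge, or a 5-cycle.

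As there is no $K_4$, any two disjoint edges have a nonadjacent pair of endpoints. In each of the three subgraphs, this supplies $u$ and $v$ in the required positions. ∎

**Lemma 4.3.** *For $H$ as in Claim 4.2, some graph of arboricity at most $\sqrt n$ is $n^{17/16}$-hard.*

*Proof.* Let $d=|V(H)|$. In this proof put $N=\lfloor n/3\rfloor$, $a=\lfloor\sqrt n/d\rfloor$ and $b=\lfloor n^{1/3}\rfloor$.

*The graph.* Create a class $V_t$ for each vertex $t$ of $H$. The classes $V_u$ and $V_v$ have size $N$, and $V_w$ has size $ab$. The other classes, called *small*, have size $a$. There are no edges between $V_u$ and $V_v$. Each pair between $V_w$ and $V_u\cup V_v$ is an edge independently with probability $1/b$. All other pairs of distinct classes are completely joined.

By Chernoff's bound and a union bound, we can fix an outcome with these properties:

* Each node of $V_u\cup V_v$ has at most $2a$ neighbors in $V_w$.
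* Each node of $V_w$ has between $N/(2b)$ and $2N/b$ neighbors in each of $V_u$ and $V_v$.
* Any $S\subseteq V_u\cup V_v$ and $T\subseteq V_w$ are joined by at most $3|S||T|/b+2(|S|+|T|)\ln n$ edges.

Ordering $V_u,V_v,V_w$ first shows that the arboricity is at most $da\le\sqrt n$.

Let $\mathcal C$ consist of the choices of one node $\hat t\in V_t$ for every $t$ such that $\hat u\hat w$ and $\hat v\hat w$ are edges. These give distinct copies of $H$. Define the *weight* of a subfamily as its size divided by $ab(N/b)^2a^{d-3}$. The weight of $\mathcal C$ is at least $1/4$.

*Two estimates.* Let $S$ be a subset of $V_u$ or of $V_v$ with $|S|=\sigma N\ge a$; we call $\sigma$ its density. On $V_w$, define
$$\phi_S(\hat w)=b\,|\mathcal N_{\hat w}\cap S|/N,\qquad\rho_S=\max\{\phi_S-5\sigma,0\}.$$
Apply the third property to $T=\{\hat w:\rho_S(\hat w)>0\}$, using $|S|/b\ge\ln n$. With $\mathbb E$ denoting the average over $V_w$, we obtain
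$$\mathbb E\rho_S\le2\sigma\ln n/a.\tag{5}$$
Let $S'$ be a second such set, of density $\sigma'$. Since $\phi_{S'}\le b\sigma'$, we have $\phi_S\phi_{S'}\le5\sigma(5\sigma'+\rho_{S'})+b\sigma'\rho_S$. Hence, for every $T\subseteq V_w$,
$$\mathbb E[\phi_S\phi_{S'}1_T]=O\Big(\sigma\sigma'\Big(\frac{|T|}{|V_w|}+\frac{b\ln n}a\Big)\Big).\tag{6}$$

*Counting.* Let $F$ have at most $n^{17/16}$ edges, and put $\alpha=n^{-7/16}$ and $\gamma=n^{-13/96}$. For a node $i$ of a small class, let $S_i$, $S'_i$ and $T_i$ be its $F$-neighborhoods in $V_u$, $V_v$ and $V_w$. Enlarge the first two to size $a$ if they are smaller.

Averaged over any small class, the first two sets have density $O(\alpha)$, and $|T_i|/|V_w|$ is $O(\gamma^2)$. Call $i$ *heavy* if $|T_i|>\gamma|V_w|$. An $O(\gamma)$ fraction of each small class is heavy.

Set $z=x$ in case 2 and $z=y$ in case 3. In all cases, $ux$, $vy$ and $wz$ are now edges of $H$, and $x\ne y$. A member of $\mathcal C$ inside $F$ therefore satisfies $\hat u\in S_{\hat x}$, $\hat v\in S'_{\hat y}$ and $\hat w\in T_{\hat z}$. Average (6) over the independent choices in the small classes, noting that $b\ln n/a=o(\gamma)$. This shows that the members in $F$ with $\hat z$ not heavy have weight $O(\alpha^2\gamma)$.

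It remains to treat heavy $\hat z$. In case 1, $\hat z$ is chosen independently of $\hat x$ and $\hat y$, so (6) with $T=V_w$ again gives weight $O(\alpha^2\gamma)$.

In cases 2 and 3, $uw$ is an edge of $H$, and $v$ has a neighbor $y'\in\{x,y\}$ different from $z$. Let $\psi(\hat w)$ be $b/N$ times the number of $F$-neighbors of $\hat w$ in $V_u$. Then $\psi\le2$ and $\mathbb E\psi=O(\alpha)$. For $S'=S'_{\hat y'}$, of density $\sigma'$, inequality (5) gives
$$\mathbb E[\psi\phi_{S'}]\le5\sigma'\,\mathbb E\psi+4\sigma'\ln n/a=O(\alpha\sigma').$$
Averaging over $\hat y'$ and the independent choice of $\hat z$ gives weight $O(\alpha^2\gamma)$ once more.

In total, the members in $F$ have weight $O(\alpha^2\gamma)=O(n^{-97/96})<1/(8n)$. ∎

**Theorem 4.4.** *Let $H$ be a fixed graph without isolated vertices. If $H$ is complete or $\tau^*(H)\le2$, it can be listed in $O(A^2/n+\log n)$ rounds w.h.p. for every $A$. Otherwise, listing $H$ takes $\Omega(n^{1/16}/\log n)$ rounds in graphs of arboricity at most $\sqrt n$.*

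*Proof.* The upper bound follows from Lemmas 3.1 and 4.1, since $A/\sqrt n\le1+A^2/n$. The lower bound follows from Lemmas 4.3 and 2.2. ∎

## 5 Bounded Degree

### 5.1 The exponent $D+1$

In a Cartesian product of complete graphs, written with $\square$, two tuples are adjacent when they differ in exactly one coordinate. A product of $D$ nontrivial complete graphs has diameter $D$.

**Theorem 5.1.** *For every $D\ge2$ and $\varepsilon>0$, there is a fixed graph $H$ of diameter $D$ whose listing in graphs of maximum degree at most $\Delta\le n$ takes $\Omega(\min\{\Delta^{D+1}/n,\Delta\}/(\Delta^\varepsilon\log n))$ rounds.*

*Proof.* Choose an integer $r\ge\max\{2,D/\varepsilon\}$, and let $H=K_{2r}\square K_r\square\cdots\square K_r$, with $D$ factors. Put $C=2r^D$. We may assume $\Delta\ge C$. Let
$$c=\lfloor\Delta/C\rfloor,\qquad c'=\min\{c,\lfloor(n/(Cc))^{1/(D-1)}\rfloor\}.$$
The $D$-fold product $K_{2rc}\square K_{rc'}\square\cdots\square K_{rc'}$ has degree at most $(D+1)rc\le\Delta$. It has $P=Cc\,(c')^{D-1}\le n$ nodes, and $P=\Theta(\min\{\Delta^D,n\})$. Let $\Gamma$ consist of $\lfloor n/P\rfloor$ disjoint copies of it.

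Split the values of the first coordinate into $2r$ equal groups, and those of every other coordinate into $r$ equal groups. Choosing a component, and a value $z_{i,j}$ from each group $j$ of each coordinate $i$, determines a copy of $H$. The family $\mathcal C$ of these copies has $\lfloor n/P\rfloor(cP/C)^r$ members.

A member is determined by the $r$ edges that join
$$(z_{1,2j-1},z_{2,j},\dots,z_{D,j})\quad\text{to}\quad(z_{1,2j},z_{2,j},\dots,z_{D,j}),\qquad j=1,\dots,r.$$
So $L$ edges contain at most $L^r$ members, and $\Gamma$ is $L$-hard for some $L=\Omega(\Delta P^{1-1/r})$. Since $P^{1/r}=O(\Delta^\varepsilon)$, Lemma 2.2 gives the result. ∎

The two terms of the minimum correspond to the two strategies in [10]: collecting $D$-hop neighborhoods and collecting the whole graph.

### 5.2 QuadCluster: separating degree from arboricity

We now list 4-cliques quickly for $\Delta=n^{19/36}$. Put $\kappa=n^{1/12}$. We place most triangles in small clusters and handle the remaining ones at their vertices. Such a split into clusters and a sparse remainder is used for sparse matrix multiplication in [14, 15], where the support is known in advance. Our clusters come from sampling, and their analysis is a form of dependent random choice [13].

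Include each node in a set $X$ independently with probability $3\kappa\ln n/\Delta$, and order $X$ at random. For $x\in X$, define the *cluster*
$$B_x=\mathcal N_x\cup\{w:|\mathcal N_w\cap\mathcal N_x|\ge\Delta/\kappa^2\}.$$
Counting walks of length two from $x$ gives $|B_x|\le\Delta+\Delta\kappa^2$.

The *leader* of an edge is the first common neighbor of its endpoints in $X$, if there is one. A triangle is *good* if each of its edges has a leader whose cluster contains the triangle. Otherwise it is *bad*. The *bad link* of $v$ is the graph of edges that form a bad triangle with $v$.

**Claim 5.2.** *Every 4-clique lies in a cluster, or consists of a node and a triangle in that node's bad link. The expected number of bad triangles is $O(n\Delta^2/\kappa)$.*

*Proof.* If a 4-clique has two good triangles, it lies in the cluster of the leader of their common edge. Otherwise it has three bad triangles. These share a node, and their opposite edges form a triangle in its bad link.

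Edges with fewer than $\Delta/\kappa$ common neighbors lie in at most $n\Delta^2/\kappa$ triangles. Any other edge $uv$ lacks a leader with probability at most $n^{-3}$, and each of its common neighbors is its leader with probability at most $\kappa/\Delta$.

If the cluster of its leader $x$ does not contain a triangle $uvw$, then $|\mathcal N_w\cap\mathcal N_x|<\Delta/\kappa^2$. Choosing $u$, then $w$ and $x$, and then $v$ shows that there are at most $n\Delta^3/\kappa^2$ such quadruples. Multiplying by $\kappa/\Delta$ completes the proof. ∎

**Algorithm 2: QuadCluster.**

1. Announce $X$ and its order. Each node $v$ obtains $\mathcal N_u\cap X$ from every neighbor $u$. It computes its *label*, consisting of $\mathcal N_v\cap X$ and $\{x\in X:v\in B_x\}$.
2. List triangles using Shares with $\lfloor n^{1/3}\rfloor$ colors per vertex. Each task also receives the labels of the nodes in its color classes and identifies its bad triangles.
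3. Announce the size $m_v$ of every bad link. If the number of bad triangles exceeds twice the bound of Claim 5.2, start again.
4. Using Shares with fresh colorings, list the triangles in each bad link and the 4-cliques among the edges incident to each cluster. For an instance with at most $m$ edges, use the least power of two $g\ge\max\{1,\sqrt{m/n}\}$ as the number of colors per vertex. Spread all tasks evenly over the nodes.

**Theorem 5.3.** *QuadCluster lists all 4-cliques in graphs of maximum degree at most $n^{19/36}$ in polylogarithmic time w.h.p. In graphs of arboricity at most $n^{19/36}$, this task requires $\tilde\Omega(n^{1/36})$ rounds.*

*Proof.* Correctness follows from Claim 5.2, and the lower bound from Theorem 3.7. By Markov's inequality, there are $O(\log n)$ restarts w.h.p.

By [5, Lemma 3], messages can be routed in $O(1)$ rounds if every node receives $O(n)$ words and computes its outgoing messages from $O(n)$ words. Its proof copies the state of busy senders to helper nodes and applies equally to words of polylogarithmic length. It therefore suffices to show that each node receives $\tilde O(n)$ bits in each step.

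W.h.p. we have $|X|=\tilde O(n\kappa/\Delta)$, and every node has $\tilde O(\kappa)$ neighbors in $X$. So Step 1 brings a node $\tilde O(\Delta\kappa)$ identifiers from its neighbors. These determine its number of common neighbors with each $x\in X$, and hence its label, which has size $\tilde O(\kappa^3)$.

By (4), a task in Step 2 receives $\tilde O(\Delta n^{1/3}+n+n^{2/3}\kappa^3)=\tilde O(n)$ bits. In Step 3, each triangle is counted by the task that sees its nodes in increasing order, and each task sends one count to each node.

In Step 4, each node announces four random $O(\log n)$-bit strings, whose prefixes serve as its colors in all instances. By (4), every task receives $\tilde O(n)$ bits. Since $m_v\le\Delta^2$ and $\sum_vm_v=O(n\Delta^2/\kappa)$, the number of tasks for the links is
$$O\Big(n+\sum_v(m_v/n)^{3/2}\Big)=O\Big(n+\frac{\Delta^3}{\kappa\sqrt n}\Big)=O(n).$$
Each cluster is incident to $O(\Delta^2\kappa^2)$ edges, so the number of tasks for the clusters is
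$$O\big(|X|(\Delta^2\kappa^2/n)^2\big)=\tilde O(\Delta^3\kappa^5/n)=\tilde O(n).$$
Each node thus performs polylogarithmically many tasks. ∎

**Remark 5.4.** We do not claim that the exponents $19/36$ in Theorem 5.3 and $1/16$ in Theorem 4.4 are optimal. We also leave open whether degree and arboricity can be separated for every larger clique.
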